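# Strategyproof and Privacy-Preserving Spectrum Auctions from One Longest Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Li, Sun, Xu and Huang proposed strategyproof spectrum auctions with private bids for unit-disk interference. Their approximation factors are $1+\epsilon$ for the single-unit model (SUA) and $32$ for the multi-unit model (MUA). We give a short proof that such auctions exist, with factors $1+\epsilon$ and $18$. In both models our winners form a longest path in a graph that does not depend on the bids, so one payment formula, one protocol and one privacy proof suffice. We assume public locations and demands, bounded integer bids, the semantic security of Paillier encryption, and an auctioneer and an agent who follow the protocol and do not collude. The agent then learns nothing about the bids, and the auctioneer learns only the winners and their payments. Up to a factor polynomial in the key length, the costs are within the original bounds.

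## I. Introduction

A spectrum auction can sell one channel to many bidders, provided they are far enough apart. This reuse makes the best allocation NP-hard to find, and an approximate allocation may reward lying. Truthful bids are also commercially sensitive, so bidders have reason to hide them from the auctioneer.

Huang et al. [1] addressed these problems together. Their main result is a pair of strategyproof, privacy-preserving mechanisms, run by the auctioneer and an agent, with factors $1+\epsilon$ for SUA and $32$ for MUA. Each mechanism is treated separately. It needs a monotonicity proof, a critical value assembled from three thresholds, and a masked version of every step of the allocation and the payment.

In this paper we reprove that existence result with simpler mechanisms. Before any bid is read, we fix a family of feasible winner sets, encoded as the paths of a small acyclic graph. A longest path wins. The Vickrey–Clarke–Groves (VCG) identity then gives strategyproofness in one line. Two passes over the graph give all the payments. Since the graph ignores the bids, these passes form a fixed circuit, and privacy has to be checked only for its inputs and for one kind of gate. The two auction models differ only in the choice of graph.

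The techniques are classical, and Section VI credits them. Our contribution is their combination into a short and complete proof. The only outside facts we use are the basic properties of Paillier encryption. A change of protocol is also necessary, because the masks used in [1] reveal bids (Section VI).

Section II states the model and the main theorem. Section III develops the common framework. Sections IV and V apply it to SUA and MUA. Section VI reviews related work, and Section VII concludes.

## II. Problem Formulation and Preliminaries

### A. Spectrum Auction Model

An auctioneer offers $m$ identical channels to bidders $1,\dots,n$. Bidder $i$ has a location $L_i=(X_i,Y_i)$ and demands $N_i$ channels, where $1\le N_i\le m$. It has valuation $v_i$ for its whole demand and no value for less. Two bidders *conflict* if their distance is less than $1$. A set of winners is *feasible* if all its demands can be met without conflicting bidders sharing a channel. MUA is this general model, and SUA is the case $m=1$.

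Locations and demands are public; [1] does not aim to protect them either. Bidder $i$ chooses only its bid $b_i$. Bids and valuations are integers in $[0,2^\ell)$. We write $b(S)=\sum_{i\in S}b_i$ and $w=\ell+\lceil\log_2 n\rceil$, so every bid sum is less than $2^w$.

The auctioneer is assisted by an *agent*. Both follow the protocol, they do not collude, and all messages travel over private links.

### B. Homomorphic Encryption

Paillier's scheme [2] encrypts elements of $\mathbb Z_M$, where $M$ has $\kappa$ bits. We assume that $w\le\kappa/2$ and that $n$ is polynomial in $\kappa$. We use three properties.

- **(P1)** From ciphertexts and the public key, one can compute a ciphertext of any affine combination of the plaintexts with known coefficients.
- **(P2)** Multiplying a ciphertext by a fresh encryption $E(0)$ gives a ciphertext distributed exactly as a fresh encryption of the same plaintext. We call this *refreshing*.
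- **(P3)** Under the decisional composite residuosity assumption, the scheme is semantically secure. Thus, without the decryption key, polynomially many fresh encryptions of known messages are computationally indistinguishable from encryptions of $0$.

### C. Design Targets

The *outcome* consists of a feasible winner set $W$ and payments $p_i$. Let $x_i=1$ if $i\in W$ and $x_i=0$ otherwise. There are three targets.

*Social efficiency.* A mechanism has *approximation factor* $\alpha$ if $b(S)\le\alpha\, b(W)$ for every feasible $S$.

*Strategyproofness.* Whatever the others bid, the bid $b_i=v_i$ maximizes the utility $v_ix_i-p_i$. We also require $0\le p_i\le b_ix_i$. As in [1], each winner should pay its *critical value*, the threshold above which its bid wins and below which it loses.

*Bid privacy.* The *view* of a party consists of its keys, its random choices and the messages it receives. A protocol is *bid-private* if efficient simulators can produce, up to computational indistinguishability,

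- the agent's view from the public data alone, and
- the auctioneer's view from the public data and the outcome.

The auctioneer receives the outcome in [1] as well, and what it reveals cannot be hidden from him. For example, if two rivals compete for one channel, the winner's critical value can be the loser's bid.

We measure *cost* by the number of operations performed and ciphertexts sent. A Paillier operation, or an arithmetic operation on public data, counts as one.

**Theorem 1 (Main theorem).** *Under the assumptions of Sections II-A and II-B, there are deterministic strategyproof mechanisms that charge critical values and have bid-private protocols, with the following guarantees.*

*(a) For SUA and each fixed integer $k\ge2$: approximation factor $k/(k-1)$ and cost $O(w\,n^{4k-3})$.*

*(b) For MUA: approximation factor $18$ and cost $O(w\,n^2)$.*

Taking $k=1+\lceil1/\epsilon\rceil$ in (a) gives the factor $1+\epsilon$. For comparison, [1] states factor $(k/(k-1))^2$ at cost $O(n^{k^2+1})$, and factor $32$ at cost $O(n^2)$. Note that $4k-3\le k^2+1$, since $(k-2)^2\ge0$. The bounds of [1] suppress the key length and also need bid sums to fit in a plaintext. Our extra factor $w\le\kappa/2$ is absorbed by that convention.

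## III. A Spectrum Auction Framework with Privacy Preserving

### A. Allocation and Payment

Let $\mathcal R$ be a nonempty family of feasible sets that does not depend on the bids. We call it the *range*. The mechanism chooses a set $W\in\mathcal R$ maximizing $b(W)$ and charges

$$p_i=H_i-b(W\setminus\{i\}),\qquad\text{where }H_i=\max_{S\in\mathcal R}b(S\setminus\{i\}).\tag{1}$$

**Lemma 2.** *For any tie-breaking rule, this mechanism is strategyproof, satisfies $0\le p_i\le b_ix_i$, and charges each winner its critical value.*

*Proof.* Fix the other bids, and hence $H_i$. The utility of $i$ is

$$\bigl[v_ix_i+b(W\setminus\{i\})\bigr]-H_i .$$

The bracket is the weight of $W$ when $i$ has weight $v_i$. Bidding $v_i$ makes the mechanism maximize exactly this weight over $\mathcal R$, so no bid is better. The bounds on $p_i$ follow from $b(W\setminus\{i\})\le H_i\le b(W)$.

Whenever $i$ wins, $b(W\setminus\{i\})$ equals $K_i=\max\{b(S\setminus\{i\}):i\in S\in\mathcal R\}$. Its price $H_i-K_i$ is therefore independent of its bid. A lower bid cannot win, because $p_i\le b_i$. A higher bid wins, because then $b_i+K_i>H_i$, while sets without $i$ weigh at most $H_i$. ∎

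### B. Calculation by a Longest Path

A *scan* visits the bidders in a fixed order and keeps a *state*, starting from a fixed initial state. It may always skip the current bidder, and it may accept the bidder when a rule permits. The rule depends only on the public data, the step and the state. These and the decision determine the next state.

The scan has *width* at most $z$ if at most $z$ states can occur at each step. The *range* of a list of scans consists of all sets accepted in some run of one of them. It does not depend on the bids.

**Lemma 3.** *If $\mathcal R$ is the range of $q$ scans of width at most $z$, then a circuit of $O(wqnz)$ NAND gates computes $W$ and all the payments (1) from the bits of the bids.*

*Proof.* Form an acyclic graph with a node for every reachable triple (scan, step, state) and an arc for every permitted decision. Join a root $o$ to the $q$ initial nodes. Call a node *final* if all $n$ bidders have been decided. There are $O(qnz)$ arcs. The paths from $o$ to final nodes correspond to the runs, and each has exactly one arc deciding any given bidder.

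Give an arc $e$ the weight $c(e)=b_i$ if it accepts $i$, and weight $0$ if it accepts nobody. Let $F(u)$ be the largest weight of a path from $o$ to $u$. Let $G(u)$ be the largest weight of a path from $u$ to a final node. Then $F(o)=0$, $G=0$ at final nodes, and otherwise

$$F(u')=\max_{e=(u,u')}\{F(u)+c(e)\},\qquad G(u)=\max_{e=(u,u')}\{c(e)+G(u')\}.$$

To find $W$, mark $o$ and process the nodes in topological order. A marked non-final node $u$ marks its first outgoing arc that attains $G(u)$, together with the head of that arc. This takes a mark bit for each node and each arc. The marked arcs form a longest path, so $x_i$ is the OR of the marks on the arcs accepting $i$.

Every run crosses exactly one arc deciding $i$, and only that arc can contribute $b_i$. Hence

$$H_i=\max\{F(u)+G(u'):(u,u')\text{ decides }i\},\qquad p_i=H_i+x_ib_i-G(o).$$

Each arc decides at most one bidder, so the whole calculation uses $O(qnz)$ additions, subtractions, comparisons, selections and bit operations. Their wiring does not depend on the bids. All numbers lie in $[0,2^w)$, so each operation takes $O(w)$ gates. ∎

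For the scans used below, the graph and the circuit can be written down in time linear in their size, after sorting the bidders.

### C. Execution with Privacy Preserving

The agent evaluates the circuit of Lemma 3, holding one encrypted bit for each wire.

**Algorithm 1: Private evaluation of the auction.** The auctioneer generates the keys and publishes the encryption key. The agent refreshes every ciphertext he sends. All masks are chosen independently.

1. *Bidding.* Each bidder $i$ sends $E(b_i)$ to the agent.
2. *Inputs.* For each $i$, the agent picks a uniform integer $r_i\in[0,2^{\kappa-2})$ and sends $E(b_i+r_i)$. The auctioneer decrypts it and returns fresh encryptions of its $\ell$ lowest bits. The agent encrypts the $\ell$ lowest bits of $r_i$. He prefixes the circuit with a subtraction modulo $2^\ell$, which recovers the bits of $b_i$ from these two inputs.
3. *Gates.* For each NAND gate of the extended circuit, with encrypted inputs $\sigma$ and $\tau$, the agent picks uniform $\beta,\gamma\in\mathbb Z_M$. He sends $E(\sigma+\beta)$ and $E(\tau+\gamma)$. The auctioneer decrypts both and returns a fresh encryption of their product. By (P1), the agent obtains an encryption of
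$$1-\sigma\tau=1-(\sigma+\beta)(\tau+\gamma)+\gamma\sigma+\beta\tau+\beta\gamma .$$
4. *Outputs.* The agent sends the encrypted output bits. The auctioneer decrypts them and obtains the outcome.

There is no wrap-around in Step 2, since $b_i+r_i<2^{\kappa-1}\le M$. The output is therefore always correct. The subtractions add $O(n\ell)$ gates and each gate costs $O(1)$, so the total cost is $O(wqnz)$.

### D. Privacy Analysis

**Lemma 4.** *For a circuit of size polynomial in $\kappa$, Algorithm 1 is bid-private.*

*Proof.* Fix the bids.

Apart from the public key, the agent receives only independent fresh encryptions, and their number is public. Their plaintexts can be computed from the bids, the modulus and his masks, without the decryption key. By (P3), replacing all of them by encryptions of $0$ gives an indistinguishable view. This view can be generated from the public data.

By (P2), the auctioneer also receives independent fresh encryptions, so it suffices to simulate their plaintexts.

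- In Step 2 they are the numbers $b_i+r_i$. The simulator uses $r_i$ instead.
- In Step 3 they are uniform in $\mathbb Z_M$ and independent of each other and of Step 2, because each has its own uniform mask. The simulator samples them.
- In Step 4 they are the outcome, which the simulator is given.

Only the first item changes the distribution. Shifting $r_i$ by $b_i$ changes its distribution by $b_i/2^{\kappa-2}$ in statistical distance. The total distance is thus at most $2^w/2^{\kappa-2}\le2^{2-\kappa/2}$, which is negligible. ∎

It remains to find, for each model, narrow scans whose range is feasible and contains a nearly optimal set.

## IV. A Single-unit Scheme

### A. Allocation Mechanism

Here a set is feasible exactly when it is conflict-free. Fix $k\ge2$ and put $d=4(k-1)$. We use one scan for each $r\in\{0,\dots,k-1\}$.

Scan $r$ *excludes* the bidders with $\lfloor Y_i\rfloor\equiv r\pmod k$. The others lie in horizontal strips of height $k-1$, and bidders in different strips do not conflict. The scan visits the strips one at a time, each from left to right, and visits the excluded bidders last.

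Its state is the list of the last $d$ accepted bidders, or all of them if there are fewer. It may accept a bidder who is not excluded and conflicts with nobody on this list. Its width is at most $(n+1)^d$.

### B. Performance Analysis

**Lemma 5.** *The sets accepted by scan $r$ are exactly the conflict-free sets with no excluded bidder.*

*Proof.* The rule allows every such set to be accepted. Conversely, suppose the bidders accepted so far are conflict-free, and the current non-excluded bidder $i$ conflicts with one of them, say $j$. Then $j$ and all bidders accepted after $j$ lie in the strip of $i$, with first coordinate in $(X_i-1,X_i]$.

This rectangle is covered by $d$ squares of side $1/2$. Each square has diameter less than $1$, so it holds at most one accepted bidder. Hence $j$ is among the last $d$ accepted bidders, and the rule forbids accepting $i$. ∎

*Proof of Theorem 1(a).* Let $S$ be feasible. Each bidder is excluded by exactly one scan, so some scan excludes at most a $1/k$ fraction of the weight of $S$. By Lemma 5, the rest of $S$ is in the range. Therefore $b(W)\ge(1-1/k)\,b(S)$.

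The range is feasible by Lemma 5, so Lemmas 2–4 apply with $q=k$ and $z=(n+1)^d$. For fixed $k$, the cost is $O(w\,n^{d+1})=O(w\,n^{4k-3})$. ∎

## V. A Multi-unit Scheme

### A. Allocation Mechanism

Place bidder $i$ in the *cell* $(\lfloor2X_i\rfloor,\lfloor2Y_i\rfloor)$, a half-open square of side $1/2$. The *color* of a cell is this pair modulo $3$, so there are nine colors. Bidders in one cell always conflict. Bidders in different cells of one color never conflict, since one of their coordinates differs by more than $1$.

Give bidder $i$ the *size* $s_i=\lceil2nN_i/m\rceil\le2n$, and write $s(T)=\sum_{i\in T}s_i$.

We use one scan for each color. It visits the bidders cell by cell. Its state is the total size accepted in the current cell, reset to $0$ when a new cell begins. It may accept a bidder of its color if this total stays at most $2n$. Its width is at most $2n+1$.

The range consists of the sets of one color that have size at most $2n$ in each cell. In such a set, the demand within any cell is at most $\frac m{2n}\cdot2n=m$. Giving the winners in each cell consecutive disjoint blocks of channels shows that the set is feasible.

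### B. Performance Analysis

**Lemma 6.** *Every feasible set can be partitioned into $18$ sets of the range, some possibly empty.*

*Proof.* Let $T$ be the part of the set in one cell. Its members use disjoint channels, so their demands total at most $m$. Hence $s(T)\le2n+|T|\le3n$.

List $T$ by non-increasing size, and let $P$ be the longest prefix with $s(P)\le2n$. If $P\ne T$, then $P$ is nonempty and the next bidder $j$ has $s_j\le s(P)$. Thus $2s(P)\ge s(P)+s_j>2n$, which gives $s(T\setminus P)<3n-n=2n$.

So in every cell, both $P$ and $T\setminus P$ have size at most $2n$. For each color, collect the sets $P$ into one set and the sets $T\setminus P$ into another. This gives $18$ sets of the range. ∎

*Proof of Theorem 1(b).* Each of the $18$ sets in Lemma 6 weighs at most $b(W)$. Hence $b(S)\le18\,b(W)$ for every feasible $S$. Lemmas 2–4 apply with $q=9$ and $z=2n+1$, and the cost is $O(w\,n^2)$. ∎

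## VI. Literature Reviews

The closest work is [1], which supplies the model and the result proved here. Our mechanisms differ from theirs. We do not treat their extension PPS-EMUA, which adds losers greedily to improve average performance.

Their MUA protocol is not bid-private. In an oversubscribed sub-grid, lines 3 and 6 of Algorithm 5 in the arXiv version let the auctioneer decrypt

$$y_i=\delta b_i+\delta'\ \text{ for every bidder } i,\qquad y=\delta\,b(P)+\delta',$$

where $P$ is a prefix that he knows. If $|P|\ge2$, he computes $\delta'=\bigl(\sum_{i\in P}y_i-y\bigr)/(|P|-1)$. He then knows every $\delta b_i$. For $\delta\ne0$ this gives all the ratios between the bids there, and the bids themselves if their greatest common divisor is $1$. Two channels and three co-located unit-demand bidders already produce this situation.

On the economic side, Lemma 2 is the standard argument for VCG payments over a fixed range, as studied by Nisan and Ronen [3]. Dobzinski and Nisan [4] used such ranges for multi-unit auctions, rounding demands to $n^2$ bundles and applying dynamic programming. Section V is a variant with $2n$ units, which keeps the graph quadratic. Al-Ayyoub and Gupta [5] built truthful spectrum auctions from colored cells with a multi-unit auction in each. We chose nine colors for brevity and do not claim that $18$ is the best known factor.

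Section IV uses the shifting strategy of Hochbaum and Maass [6]. Its strip form for unit disk graphs, with a longest-path computation, goes back to Matsui [7]. Obtaining all Vickrey prices from a forward and a backward path computation is in the spirit of Hershberger and Suri [8].

On the cryptographic side, Naor, Pinkas and Sumner [9] evaluated auction circuits with two non-colluding parties. Suzuki and Yokoo [10] used secure dynamic programming for combinatorial auctions. PS-TRUST, by Chen et al. [11], is the closest protocol to ours. It applies Paillier-encrypted bits, masked multiplication and a simulation proof to a double spectrum auction. Step 3 of Algorithm 1 is that standard multiplication, and Step 2 follows the bit conversion of Schoenmakers and Tuyls [12].

## VII. Conclusion

Strategyproof, bid-private spectrum auctions with factors $1+\epsilon$ and $18$ both follow from one longest-path computation on a graph fixed before bidding. The guarantees assume public locations and demands, bounded integer bids, secure Paillier encryption, and two non-colluding parties who follow the protocol. Our protocol works bit by bit and is highly interactive, so we make no claim that it is faster in practice than that of [1]. Reducing the interaction and hiding the locations are natural next steps.
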